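\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ee}[2]{\mathcal{E}_{#1}\left[#2\right]}
\newcommand{\kl}[2]{\mathrm{kl}\left(#1\,\middle\|\,#2\right)}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The Price of Distrust:\\ What Non-Adaptive Users Must Pay for an Everlasting Database}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
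An everlasting database answers an unlimited stream of possibly adaptive statistical queries and buys samples out of the prices it charges. Woodworth, Feldman, Rosset and Srebro showed that $M$ non-adaptive queries at accuracy $\tau$ need cost only about $96\ln M/\tau^2$, and remarked that their constants could probably be lowered. We determine the optimal coefficient of $\ln M$ for every $\tau$. It is the reciprocal of a channel capacity, approximately $2/\tau^2$. This is at least four times the coefficient in a world without adaptive users, so no mechanism can make those users bear the whole cost of adaptivity. The effect persists without prices: for small $\tau$, a single adaptive query hidden among $M$ non-adaptive ones quadruples the sample complexity, and the next $o(\ln^2M)$ adaptive queries are free. We also find the optimal price of hypothesis tests with guaranteed power.
\end{abstract}

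\section{Introduction}
Suppose that a server scores submitted models on held-out data, and that its users all behave well: every model is fixed before any score is seen. A union bound then tells the curator how much data to buy. For $M$ scores to be simultaneously accurate to within a small $\tau$, about $\ln M/(2\tau^2)$ samples are necessary and sufficient.

Now suppose that the users behave just as before, but the curator cannot be sure that they will. Any query might have been built from earlier answers, and the server has to stay accurate if it was. Woodworth, Feldman, Rosset and Srebro \cite{WFRS} proposed to charge for queries and spend the revenue on new samples, with prices arranged so that adaptivity is paid for by those who practice it. Their mechanism, \textsc{EverlastingValidation}, charges at most $96(1+\ln M)/\tau^2$ for $M$ non-adaptive queries. They note that this is within a constant factor of the benchmark above, and their conclusion mentions that better analysis and pricing should reduce the constants.

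How far can this constant be reduced? If $96$ could be brought down to $1/2$, protection against adaptivity would be asymptotically free for well-behaved users. There is reason to hope so. A small holdout suffices to catch an overfit query, and whoever is caught can be billed for any amount of new data.

We show that the answer is $2$. More precisely, let $C_\tau\approx\tau^2/2$ be the capacity of the binary channel whose two inputs produce coins of bias $\half$ and $\half+\tau$. Our results, for fixed $\tau$ and large $M$, are as follows.
\begin{description}[itemsep=1pt,topsep=3pt]
\item[Mechanism] For any $\kappa>1/C_\tau$ there is a valid, self-sustaining database in which, with high probability, non-adaptive users pay at most $\kappa(1+\ln M)$. Autonomous users still pay $O(\sqrt M\ln^2M)$.
\item[Optimality] No $\kappa<1/C_\tau$ is possible. This remains true if at most one query is adaptive, if that query may be charged any price, and if answers need only be accurate one at a time rather than simultaneously.
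\item[Fixed Datasets] Answering $M$ queries, of which up to $B$ unidentified ones are adaptive, takes $(1+o(1))\ln M/C_\tau$ samples whenever $1\le B=o(\ln^2M)$. The sample complexity for $B=0$ is smaller by a factor that is always at least $4$ and tends to $4$ as $\tau\to0$.
\item[Hypothesis Tests] For tests with guaranteed power, the optimal coefficient is the reciprocal of the capacity of the channel formed by the null and the alternative.
\end{description}
Thus at least three quarters of the best possible non-adaptive price is owed to the mere possibility that someone else adapts.

The factor $4$ has a simple informal explanation. Say a fraction $w$ of the $n$ samples produces the answers. After enough queries an analyst knows these points and can make them report anything, so the other points must be able to detect an error of $\tau$ unaided. They can do so only while they stay hidden, and they leak whenever they overrule an answer. Hence the two parts should almost never disagree by $\tau$ on a non-adaptive query. For a fair coin, the difference of their means has variance $1/(4w(1-w)n)$, at least four times the variance of the pooled mean. The main work is to show that a mechanism with no such split, and with arbitrary memory and randomness, cannot do better.

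\paragraph{Relationship to prior work}
The model is that of \cite{WFRS}, which is the closest earlier work. To our knowledge, their upper bound and the non-adaptive benchmark were the best bounds known on the non-adaptive price. Charging for queries goes back to Quality Preserving Databases \cite{ANR,AR}, which maintain statistical power but do not protect against adaptively chosen hypotheses.

When all $k$ queries may be adaptive, the sample complexity grows like $\sqrt k$ \cite{DFH1,BNS,HU,SU}. Gribelyuk et al.\ \cite{GLL} recently obtained the nearly optimal bound $\tilde O(\sqrt k/\tau+1/\tau^2)$. Holdouts that tolerate many queries of which few overfit are studied in \cite{DFH2,NB,RRS}. These results do not identify the leading constant in our setting, and a lower bound of order $\sqrt B$ for $B$ adaptive queries says nothing when $B=1$. It is well known that a batch of non-adaptive queries followed by one adaptive query defeats the empirical mean \cite{DFH1,BH}. Our attack has the same shape, but it works against every mechanism, up to the exact threshold. We credit individual techniques in Sections \ref{sec:pricing} and \ref{sec:optimality}.

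\section{Model formulation}\label{sec:model}
There is an unknown distribution $\D$ on an infinite space $\X$. A query is a function $q:\X\to[0,1]$, with population mean $\E q$ and empirical mean $\ee Sq$ on a dataset $S$. The $i$th query $q_i$ is produced by a randomized \emph{querying rule} from the earlier queries, answers and prices. The mechanism returns an answer $a_i$ and a price $p_i\ge0$.

A \emph{user} is a fixed subsequence of the rules, unknown to the mechanism. A rule is \textbf{non-adaptive} if it ignores the history, and a user is non-adaptive if all of its rules are. A user is \textbf{autonomous} if its rules depend only on its own queries, answers and prices.

The mechanism has an initial budget $\Gamma$ and can buy independent samples from $\D$ at unit cost at any time, including after seeing a query. It is \textbf{self-sustaining} if it has bought at most $\Gamma+p_1+\dots+p_i$ samples by the time it returns $a_i$. It is \textbf{valid} if, for all $\D$ and all querying rules, with probability at least $1-\beta$ every answer satisfies $\abs{a_i-\E{q_i}}\le\tau$. Throughout, $\tau\in(0,\half)$ and $\beta\in(0,\frac13)$ are fixed and asymptotic notation refers to $M\to\infty$.

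Let $\mathrm{kl}$ and $h$ denote binary relative entropy and binary entropy, in nats. For $w,s,t\in[0,1]$ define the weighted Jensen--Shannon divergence
\begin{equation}\label{eq:J}
J_w(s,t)=\min_p\big\{w\,\kl sp+(1-w)\kl tp\big\}=h(\bar p)-wh(s)-(1-w)h(t),
\end{equation}
where the minimum is attained at $\bar p=ws+(1-w)t$. The function $J_w$ is continuous, is jointly convex because $\mathrm{kl}$ is, vanishes when $s=t$, and satisfies $J_w(s,t)=J_w(1-s,1-t)$. It is therefore \emph{monotone}: moving either argument away from the other cannot decrease it. Put
\[
C(u,v)=\max_wJ_w(u,v),\qquad C_\tau=C(\half,\half+\tau),\qquad E_\tau=\kl{\half}{\half+\tau}=-\half\ln(1-4\tau^2).
\]
Then $C(u,v)$ is the capacity of the channel with output laws $\Ber(u)$ and $\Ber(v)$. The constant $E_\tau$ is the non-adaptive benchmark: if all queries are known to be non-adaptive, the sample complexity is $(1+o(1))\ln M/E_\tau$ (Theorem \ref{thm:fixed}).

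\begin{proposition}\label{prop:constants}
We have $\tau^2/2<C_\tau\le E_\tau/4$. The ratio $E_\tau/C_\tau$ tends to $4$ as $\tau\to0$ and to infinity as $\tau\to\half$.
\end{proposition}
\begin{proof}
Write $b=1-w$. The series $\ln2-h(\half+x)=\sum_{k\ge1}\frac{(2x)^{2k}}{2k(2k-1)}$ gives
\[
J_w(\half,\half+\tau)=\sum_{k\ge1}\frac{(2\tau)^{2k}}{2k}\cdot\frac{b-b^{2k}}{2k-1},
\qquad\text{while}\qquad E_\tau=\sum_{k\ge1}\frac{(2\tau)^{2k}}{2k}.
\]
For the upper bound, use $b-b^{2k}\le(2k-1)b(1-b)$. For the lower bound, take $b=\half$ and keep the first term. The limits follow from $E_\tau\sim2\tau^2$ as $\tau\to0$ and from $C_\tau\le\ln2$.
\end{proof}

\section{\textsc{VetoRound}}\label{sec:round}
The building block of our mechanism holds two datasets. The first, $S$, proposes a confidence interval for each query. The second, $T$, can only let the proposal pass or veto it, and a veto ends the round. The interval is shaped so that every way of provoking a veto with a non-adaptive query is exponentially unlikely.

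Fix a split $w\in(0,1)$, a level $c>0$ and a margin $\delta>0$. For $y\in[-\delta,1+\delta]$ let
\[
K(y)=\big\{t\in[0,1]\ :\ J_w(s,t)\le c\ \text{ for some } s\in[0,1] \text{ with } \abs{s-y}\le3\delta\big\}.
\]
This is a projection of a nonempty compact convex set, so it is a closed interval. It contains every $t\in[0,1]$ within $3\delta$ of $y$. All noise variables $\xi$ are independent, with density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$.

The datasets grow during the round according to a non-decreasing schedule of real \emph{sizes} $n_1,n_2,\dots$ that is fixed when the round starts.

\begin{algorithm}[H]
\caption{\textsc{VetoRound}$(w,c,\delta,(n_i))$}
\begin{algorithmic}[1]
\STATE Start with $S$ and $T$ empty
\FOR{each query $q_1,q_2,\dots$}
\STATE Add fresh samples until $\abs S=\lceil wn_i\rceil$ and $\abs T=\lceil(1-w)n_i\rceil$
\STATE $y_i=\ee S{q_i}+\xi_i$
\IF{$\ee T{q_i}\in K(y_i)$}
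\STATE \textbf{Output:} the interval $I_i=K(y_i)+[-\delta,\delta]$ and its midpoint $a_i$
\ELSE
\STATE \textbf{Veto} and halt
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Four lemmas describe the round. The last three hold for every distribution and every sequence of querying rules.

\begin{lemma}\label{lem:width}
Suppose that
\begin{equation}\label{eq:params}
6\delta<\tau\qquad\text{and}\qquad c<J_w(\half+3\delta,\ \half+\tau-3\delta).
\end{equation}
Then every $K(y)$ has length at most $2\tau-6\delta$.
\end{lemma}

\begin{lemma}\label{lem:valid}
The probability that the round ever outputs an interval $I_i$ with $\E{q_i}\notin I_i$ is at most $2e^{-2(1-w)n_1\delta^2}$.
\end{lemma}

\begin{lemma}\label{lem:nonadaptive}
If $q_i$ is non-adaptive, or is determined before the round starts, then it is vetoed with probability at most $(n_i+2)^2e^{-cn_i}$.
\end{lemma}

\begin{lemma}\label{lem:autonomous}
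For an autonomous user with $M$ queries and any $\nu>0$, the probability that one of the user's queries is vetoed at a size $n_i\ge\nu$ is at most
\[
11\,\delta^{-3/2}M^{1/4}(w\nu)^{-1/2}+2Me^{-2(1-w)\nu\delta^2}.
\]
\end{lemma}

Lemma \ref{lem:valid} has no union bound over queries, because $T$ only needs to catch the \emph{first} wrong proposal. This is what allows $\delta$ to be an arbitrarily small constant. The datasets need to grow only to prevent false vetoes, and Lemma \ref{lem:nonadaptive} shows that size about $(\ln i)/c$ is enough for that. Lemma \ref{lem:width} lets $c$ approach $C_\tau$. The proofs are in Appendix \ref{app:round}.

\section{\textsc{EverlastingVeto} and pricing}\label{sec:pricing}
The full mechanism charges the $i$th query a fee of $\kappa/i$ and spends it on enlarging the current datasets. A vetoed query also pays for new datasets of twice the size. No data is discarded unless there is a veto.

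\begin{algorithm}[H]
\caption{\textsc{EverlastingVeto}$(w,c,\delta,\kappa,n_0)$}
\begin{algorithmic}[1]
\STATE With budget $\Gamma=n_0+2$, set $n=n_0$ and open a \textsc{VetoRound}
\FOR{$i=1,2,\dots$}
\STATE Charge $\kappa/i$ and set $n\gets n+\kappa/i$
\STATE Submit $q_i$ to the current round at size $n$
\WHILE{$q_i$ is vetoed}
\STATE Charge $2n+2$ and set $n\gets2n$
\STATE Open a new \textsc{VetoRound} and submit $q_i$ to it at size $n$
\ENDWHILE
\STATE \textbf{Output:} $I_i$ and $a_i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Number the rounds $r=0,1,\dots$. The schedule of a round is determined when it opens, so the lemmas of Section \ref{sec:round} apply conditionally on the past. If query $i$ is submitted to round $r$, its size satisfies
\begin{equation}\label{eq:size}
n\ge2^rn_0+\kappa\ln i.
\end{equation}
By Lemma \ref{lem:nonadaptive}, the chance that a resubmitted query is vetoed again tends to zero with $r$, so the inner loop terminates almost surely.

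In the next four theorems $\kappa>1/c$, and $n_0\ge1$ is a sufficiently large constant depending on $w,c,\delta,\kappa,\beta$.

\begin{theorem}[Validity]\label{thm:valid}
For any querying rules, with probability at least $1-\beta$ we have $\E{q_i}\in I_i$ for all $i$. If \eqref{eq:params} holds, the mechanism is therefore valid.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:valid} and \eqref{eq:size}, the failure probability is at most $\sum_r2\exp(-2(1-w)2^rn_0\delta^2)\le\beta$. Under \eqref{eq:params}, each $I_i$ has length less than $2\tau$ by Lemma \ref{lem:width}.
\end{proof}

\begin{theorem}[Sustainability]\label{thm:sustain}
\textsc{EverlastingVeto} is self-sustaining.
\end{theorem}
\begin{proof}
A round at size $n$ has bought at most $n+2$ samples. Its opening size plus $2$ was paid by the initial budget or by a veto, and every later increase in $n$ was paid by a fee.
\end{proof}

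\begin{theorem}[Cost for non-adaptive users]\label{thm:nonadaptive}
For any querying rules, with probability at least $1-\beta$, for all $M$ every non-adaptive user with $M$ queries pays at most $\kappa(1+\ln M)$.
\end{theorem}
\begin{proof}
Fix $c'\in(1/\kappa,c)$, and take $n_0$ so large that $(n+2)^2e^{-cn}\le e^{-c'n}$ for all $n\ge n_0$. By Lemma \ref{lem:nonadaptive} and \eqref{eq:size}, the probability that any non-adaptive query is ever vetoed is at most
\[
\sum_{r\ge0}e^{-c'2^rn_0}\sum_{i\ge1}i^{-c'\kappa}.
\]
Since $c'\kappa>1$, this is at most $\beta$ for large $n_0$. Without vetoes, any $M$ queries cost at most $\sum_{i\le M}\kappa/i$.
\end{proof}

\begin{theorem}[Cost for autonomous users]\label{thm:autonomous}
For any querying rules, an autonomous user with $M$ queries pays $O(\sqrt M\ln^2(3M))$ with probability at least $1-\beta$.
\end{theorem}
\begin{proof}
Let $\nu=\Lambda\sqrt M\ln^2(3M)$ with $\Lambda\ge3$. Apply Lemma \ref{lem:autonomous} to round $r$ with threshold $\max(\nu,2^r)$ and sum over $r$. By \eqref{eq:size}, the probability that the user is ever vetoed at a size of $\nu$ or more is
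\[
O\Big(\big(M^{1/4}\nu^{-1/2}+\nu^2e^{-2(1-w)\nu\delta^2}\big)\ln\nu\Big).
\]
This tends to zero as $\Lambda\to\infty$, uniformly in $M$, so it is at most $\beta$ for some constant $\Lambda$. A veto at size $n$ costs at most $4n$ and doubles the size, so all vetoes at sizes below $\nu$ together cost at most $8\nu$. The fees add at most $\kappa(1+\ln M)$.
\end{proof}

Given any $\kappa>1/C_\tau$, choose $w$ to attain $C_\tau$ and choose $c\in(1/\kappa,C_\tau)$. By continuity, \eqref{eq:params} holds for small $\delta$, and all four theorems apply. By Proposition \ref{prop:constants} we may always take $\kappa=2/\tau^2$, which is $48$ times smaller than the fee in \cite{WFRS}.

\paragraph{Relationship to prior work on holdouts}
The comparison of two datasets, the harmonic fee and the geometric restarts come from \cite{WFRS}, as does the observation that $T$ influences nothing until the round halts. Pass/fail holdouts also appear in \cite{DFH2,NB}. Restricting attention to the first false claim is the principle behind testing hypotheses in a fixed order \cite{Ros}, and $J_w$ is Gutman's two-sample statistic \cite{Gut}. Lemma \ref{lem:autonomous} uses total variation stability and the monitor argument of \cite{BNS}, with the classical density of least Fisher information on an interval. Bounded noise and growing datasets are treated more generally in \cite{DK} and \cite{MR}.

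\section{Optimality}\label{sec:optimality}
We now show that $1/C_\tau$ cannot be improved, even under much weaker requirements than \textsc{EverlastingVeto} meets.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose a self-sustaining mechanism has the following properties for every $\D$.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item For every $j$, if the first $j-1$ rules are non-adaptive and the $j$th is arbitrary, then $\Prob{\abs{a_j-\E{q_j}}>\tau}\le\beta$.
\item For every $M$, if the first $M$ rules are non-adaptive, then $\Prob{p_1+\dots+p_M>\Phi(M)}\le\beta$.
\end{enumerate}
Then $\liminf_{M\to\infty}\Phi(M)/\ln M\ge1/C_\tau$.
\end{theorem}

If the $j$th rule in (a) were also non-adaptive, then $\lceil\ln(2/\beta)/(2\tau^2)\rceil$ samples would suffice forever, with no fees at all. Under this one-at-a-time notion of accuracy, the entire logarithmic price is caused by the possibility of adaptivity.

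The proof rests on a forgery lemma. It says that a mechanism with too little money cannot distinguish an honest query of mean $u$ from a suitable adaptive query of mean $v$. Given a number $n$, call step $j$ \emph{within budget} if $\Gamma+p_1+\dots+p_j\le n$.

\begin{lemma}[Forgery]\label{lem:forge}
Fix distinct $u,v\in(0,1)$, constants $\eps,\rho\in(0,1)$, and a set $G$ of answers. Let
\[
n=\lfloor(1-\eps)\ln M/C(u,v)\rfloor .
\]
There is a randomized analyst that chooses in advance a distribution $\D$, an index $j\le M$, queries $q_1,\dots,q_{j-1}$ and a query $q^{\mathrm{hon}}$, and computes a query $q^{\mathrm{forg}}$ from the first $j-1$ responses, such that the following hold uniformly over self-sustaining mechanisms.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item With probability $1-o(1)$, both $\abs{\E{q^{\mathrm{hon}}}-u}\le\rho$ and $\abs{\E{q^{\mathrm{forg}}}-v}\le\rho$.
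\item The probability that step $j$ is within budget and $a_j\in G$ changes by $o(1)$ when $q_j=q^{\mathrm{hon}}$ is replaced by $q_j=q^{\mathrm{forg}}$.
\end{enumerate}
The law of the choices made in advance depends only on $M,n,\rho,u$. The analyst knows nothing about the mechanism except $\Gamma$, and uses $M^{O(1)}$ arithmetic operations.
\end{lemma}

Following Hardt and Ullman \cite{HU} and Steinke and Ullman \cite{SU}, the analyst encrypts its queries so that the mechanism can evaluate them only on its own sample. It then exposes sample points using fingerprinting scores in the style of Tardos \cite{Tar}. The forged query has mean $u$ on the exposed points and mean $v$ elsewhere.

The attacks in \cite{HU,SU} make progress by repeatedly submitting queries tailored to the exposed set. Here the first such query could be charged enough to replace the whole sample. Our analyst instead uses importance weights to measure, from non-adaptive queries alone, how the mechanism \emph{would} respond to a forgery. Once a fraction $w$ of the sample is exposed, a non-adaptive query looks like a forgery with probability about $e^{-nJ_w(u,v)}$. The attack must get past the hardest value of $w$, and this is where the capacity enters. The proof is in Appendix \ref{app:forge}.

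\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose the conclusion fails. By continuity there are $\eps,\rho>0$ with $\tau+2\rho<\half$ such that
\[
\Gamma+\Phi(M)\le n=\lfloor(1-\eps)\ln M/C_{\tau+2\rho}\rfloor
\]
for infinitely many $M$. For these $M$, apply Lemma \ref{lem:forge} with $u=\half$ and $v=\half\pm(\tau+2\rho)$. Both signs give the same $n$, and hence the same honest experiment.

Once the analyst's coins are fixed, the honest experiment consists of fixed queries, which we pad to length $M$. By (b), step $j$ is within budget with probability at least $1-\beta$. So for $G=(-\infty,\half]$ or for $G=[\half,\infty)$, step $j$ is within budget and $a_j\in G$ with probability at least $(1-\beta)/2$. Choose the sign so that $v\notin G$.

By the lemma, with probability at least $(1-\beta)/2-o(1)$ the forged query receives an answer in $G$ although its mean is at distance at least $\tau+\rho$ from $G$. Since $\beta<\frac13$, this probability eventually exceeds $\beta$. It then exceeds $\beta$ for some fixed value of the analyst's coins. That value determines $\D$, $j$, the first $j-1$ queries and a deterministic $j$th rule, contradicting (a).
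\end{proof}

\section{An Alternative Setting: A Fixed Dataset}\label{sec:fixed}
The factor $4$ also appears in the usual model of adaptive data analysis, which has no prices. Let $n^*(M,B)$ be the least number of samples with which a mechanism can answer $M$ queries, all to within $\tau$ with probability at least $1-\beta$, whenever all but at most $B$ of the rules are non-adaptive. The mechanism knows $M$ and $B$, but not which rules are adaptive.

\begin{theorem}\label{thm:fixed}
As $M\to\infty$,
\[
n^*(M,B)=\begin{cases}(1+o(1))\ln M/E_\tau&\text{if }B=0,\\[2pt](1+o(1))\ln M/C_\tau&\text{if }1\le B=o(\ln^2M).\end{cases}
\]
\end{theorem}

The case $B=0$ is a standard large deviations calculation, included to make the comparison exact. Both cases are proved in Appendix \ref{app:fixed}.

The jump at $B=1$ comes entirely from not knowing where the adaptive query is. If adaptive queries were labeled, they could be answered on $O(\sqrt B)$ separate samples by Lemma \ref{lem:growing}, and the leading constant would stay at $1/E_\tau$. At the other end of the range, for small $\tau$ and $B/\ln^2M\to\infty$, the $\Omega(\sqrt B)$ bound of \cite{SU} shows that $O(\ln M)$ samples no longer suffice.

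\section{Potential applications}\label{sec:testing}
A server for replicating scientific findings need only say whether an effect is present. Pricing by statistical power is central to Quality Preserving Databases \cite{ANR,AR}, but was left outside the framework of \cite{WFRS}. Our tools give the optimal price when power and protection against adaptivity are both required.

Fix $0<v<u<1$. A \emph{testing database} either declares a discovery on each query or does not, and satisfies two conditions for all $\D$ and all querying rules. First, with probability at least $1-\beta$ it never declares a discovery on a query with $\E q\le v$. Second, a fixed query with $\E q\ge u$, submitted at any given position, is declared a discovery with probability at least $1-\beta$.

\begin{theorem}\label{thm:testing}
For every $\kappa>1/C(u,v)$ there is a self-sustaining testing database with the cost guarantees of Theorems \ref{thm:nonadaptive} and \ref{thm:autonomous}. Conversely, any self-sustaining testing database that satisfies condition (b) of Theorem \ref{thm:lower} has $\liminf\Phi(M)/\ln M\ge1/C(u,v)$.
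\end{theorem}
\begin{proof}
Let $w$ attain $C(u,v)$ and let $c\in(1/\kappa,C(u,v))$. Take $\delta<(u-v)/6$ so small that $c<J_w(u-5\delta,v+\delta)$. Run \textsc{EverlastingVeto}, declaring a discovery when $I_i\subset(v,\infty)$. Theorems \ref{thm:valid}--\ref{thm:autonomous} give everything except power.

If $\ee S{q_i}\ge u-\delta$, then every $s$ in the definition of $K(y_i)$ is at least $u-5\delta$. By monotonicity $K(y_i)\subset(v+\delta,1]$, so a discovery is declared if this round answers the query. For a fixed query with mean at least $u$, Hoeffding's inequality shows that the condition on $S$ fails in some round with probability at most $\sum_r\exp(-2w2^rn_0\delta^2)$. This is at most $\beta$ for large $n_0$.

Suppose the converse fails. Then for small $\eps,\rho$ and infinitely many $M$, Lemma \ref{lem:forge} applies to the means $u+\rho$ and $v-\rho$ with $n\ge\Gamma+\Phi(M)$. Let $G=\{\text{discovery}\}$. The honest query is within budget and declared a discovery with probability at least $1-2\beta-o(1)$. The forged query is therefore a false discovery with probability at least $1-2\beta-o(1)>\beta$. Fixing the analyst's coins gives a contradiction.
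\end{proof}

If all queries were non-adaptive, any $\kappa>1/\kl uv$ would suffice. One would declare a discovery when the mean of $\lceil n_0+\kappa\ln i\rceil$ samples exceeds $u-\delta$, and apply the Chernoff bound. Distrust therefore raises the price by a factor of at least $\kl uv/C(u,v)$. This tends to $4$ as $v\to u$, by a second-order expansion, and to infinity as $v\to0$.

\section{Conclusion and extensions}
The optimal price of $M$ non-adaptive queries to an everlasting database has leading term $\ln M/C_\tau$. It is approached by a plain split of the data into a part that answers and a part that checks. The best proportions are the capacity-achieving input distribution, which tends to an even split as $\tau\to0$.

Our results concern the leading term for fixed $\tau$ and $\beta$. Our initial budget grows as $\kappa$ approaches $1/C_\tau$. The bound for autonomous users has the same order in $M$ as that of \cite{WFRS}, but a worse dependence on $\tau$ and $\beta$, which we have not tried to optimize. Like the unconditional bounds of \cite{HU,SU}, our lower bound uses a sample space of size exponential in the number of queries. The optimal constant for small or structured sample spaces remains open, as does the behavior of $n^*(M,B)/\ln M$ when $B$ is proportional to $\ln^2M$.

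\appendix

\section{Proofs from Section \ref{sec:round}}\label{app:round}
We begin with two general facts. The first is standard; the reduction to Bernoulli variables is as in \cite{Mau}.

\begin{lemma}\label{lem:kl}
Let $q$ be a fixed query with mean $p$. Its empirical mean $\hat p$ on $m$ independent samples satisfies $\mathbb E\,e^{m\,\kl{\hat p}p}\le m+1$. Consequently, for independent datasets with $\abs S=\lceil wn\rceil$ and $\abs T=\lceil(1-w)n\rceil$,
\[
\Prob{w\,\kl{\ee Sq}p+(1-w)\kl{\ee Tq}p>c}\le(n+2)^2e^{-cn}.
\]
\end{lemma}
\begin{proof}
The claim is trivial for $p\in\{0,1\}$. Otherwise $e^{m\,\kl{\hat p}p}$ is convex in each query value, so replacing the values by $\Ber(p)$ variables cannot decrease its expectation. For Bernoulli variables, each of the $m+1$ possible values $x$ of $\hat p$ has probability at most $e^{-m\,\kl xp}$. This proves the first claim. For the second, multiply the bounds for $S$ and $T$ and use Markov's inequality.
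\end{proof}

\begin{lemma}\label{lem:growing}
Let $x_1,x_2,\dots$ be independent samples from $\D$, and fix positive integers $m_1,\dots,m_k$ and $m$. An analyst adaptively chooses $q_1,\dots,q_k$ and observes only $y_j=\frac1{m_j}\sum_{l\le m_j}q_j(x_l)+\xi_j$. Then
\[
\Prob{\exists j:\ m_j\ge m\ \text{ and }\ \abs{y_j-\E{q_j}}>2\delta}\le11\,\delta^{-3/2}k^{1/4}m^{-1/2}.
\]
\end{lemma}
\begin{proof}
We may assume the analyst is deterministic. Let $g$ be the square root of the noise density. It is absolutely continuous on $\mathbb R$ with $\|g'\|_2=\pi/(2\delta)$, so
\[
\int g(x)g(x-\Delta)\,dx=1-\half\|g-g(\cdot-\Delta)\|_2^2\ge1-\frac12\Big(\frac{\pi\Delta}{2\delta}\Big)^2.
\]
Given the earlier observations, changing $x_l$ shifts $y_j$ by at most $1/l$. Put $A=\pi\sqrt k/(2\delta)$. Integrating out $y_k,\dots,y_1$ in turn shows that the two resulting transcript laws have Hellinger affinity at least $1-\half(A/l)^2$. By Proposition \ref{prop:hellinger}, their total variation distance is at most $\min(1,A/l)\le\sqrt{A/l}$.

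Let $\mathcal B$ be the event in the statement. On $\mathcal B$, let $j$ be its first witness and $\sigma$ the sign of $y_j-\E{q_j}$, and set
\[
f_l(x)=\sigma\,\big(q_j(x)-\E{q_j}\big)\,\mathbf 1[l\le m_j]/m_j .
\]
Off $\mathcal B$, set $f_l=0$. Since $\abs{\xi_j}\le\delta$, we have $\sum_lf_l(x_l)\ge\delta\mathbf 1_{\mathcal B}$.

Each function $f_l$ is determined by the transcript, has mean zero under $\D$, and is bounded in absolute value by $1/\max(l,m)$. If the transcript were generated with an independent copy in place of $x_l$, then $f_l(x_l)$ would have expectation zero. Hence
\[
\delta\,\Prob{\mathcal B}\le\sum_{l\ge1}\frac{2\sqrt{A/l}}{\max(l,m)}\le8\sqrt{A/m}.
\]
The lemma follows because $8\sqrt{\pi/2}<11$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Let $t_1<t_2$ lie in $K(y)$, with witnesses $s_1,s_2$. Then $J_w\le c$ at $(s_2,t_2)$ and, by symmetry, at $(1-s_1,1-t_1)$. By convexity,
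\[
J_w\Big(\frac12+\frac{s_2-s_1}2,\ \frac12+\frac{t_2-t_1}2\Big)\le c .
\]
The first argument is at most $\half+3\delta$. If $t_2-t_1>2\tau-6\delta$, the second exceeds $\half+\tau-3\delta$, and monotonicity contradicts \eqref{eq:params}.
\end{proof}

For the remaining proofs, view $S$ and $T$ as prefixes of two independent infinite sample streams. The \emph{veto-free run} uses the same streams, noise and querying rules, but outputs every proposal and charges only the scheduled fees. It is independent of the stream $T$. The actual round has the same queries and proposals, up to and including its first veto.

\begin{proof}[Proof of Lemma \ref{lem:valid}]
Condition on the veto-free run, and let $i$ be its first index with $\E{q_i}\notin I_i$. If there is none, the round makes no error. Otherwise the round can err only if it outputs $I_i$. This requires $\ee T{q_i}\in K(y_i)$, and hence $\abs{\ee T{q_i}-\E{q_i}}>\delta$. At that time $\abs T\ge(1-w)n_1$, so Hoeffding's inequality gives the bound.
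\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nonadaptive}]
The query is independent of both streams. Outside the event of Lemma \ref{lem:kl}, definition \eqref{eq:J} gives $J_w(\ee S{q_i},\ee T{q_i})\le c$. Since $\abs{\ee S{q_i}-y_i}\le\delta$, it follows that $\ee T{q_i}\in K(y_i)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:autonomous}]
In the veto-free run, the user sees only functions of its own $y_i$ and prices that were determined when the round opened. It is thus an analyst as in Lemma \ref{lem:growing}, with $k\le M$. Take $m=\lceil w\nu\rceil$. The first term of the bound covers the event that $\abs{y_i-\E{q_i}}>2\delta$ for one of its queries with $n_i\ge\nu$. These queries are independent of $T$, so by Hoeffding's inequality the second term covers the event that $\abs{\ee T{q_i}-\E{q_i}}>\delta$ for one of them. Outside both events, each of them has $\abs{\ee T{q_i}-y_i}\le3\delta$ and is not vetoed.
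\end{proof}

\section{Proof of Lemma \ref{lem:forge}}\label{app:forge}
Constants in this appendix depend only on $u,v,\eps,\rho$, and $M$ is large. Set
\[
N=\lceil2n/\rho\rceil=O(\ln M),\qquad W=M^{1-\eps/2},\qquad L=M^{1-\eps/8}.
\]

\paragraph{Encrypted queries}
Identify $[N]\times\{0,1\}^M$ with a subset of $\X$, and let all queries vanish elsewhere. Draw independent uniform keys $k(x)\in\{0,1\}^M$ for $x\in[N]$, and let $\D$ be uniform on the $N$ points $(x,k(x))$. To \emph{submit a vector} $z_j\in\{0,1\}^N$ at step $j$ means to submit the query
\[
q_j(x,k')=k'_j\oplus e_j(x),\qquad\text{where } e_j(x)=k_j(x)\oplus z_j(x).
\]
Its mean is $\frac1N\sum_xz_j(x)$, and its description reveals only $e_j$.

Let $b_j$ be the indicator that step $j$ is within budget and $a_j\in G$. The analyst will use the responses only through these bits. Truncate the mechanism by stopping it as soon as it requests an $(n+1)$st sample, and set $b_j=0$ from then on. By self-sustainability, neither that step nor any later one is within budget, so truncation changes no $b_j$.

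Draw the first $n$ samples in advance, and let $X\subseteq[N]$ be the set of their indices. For $x\notin X$, the key bit $k_j(x)$ enters the truncated interaction only through $e_j(x)$. We therefore get the same joint law by drawing these bits $e_j(x)$ uniformly in advance, independently of everything else.

Condition on these bits, on the $n$ samples and on the mechanism's coins. Then
\[
b_j=f_j(z_j|_X)
\]
for a function $f_j:\{0,1\}^X\to\{0,1\}$ determined by $z_1,\dots,z_{j-1}$. All bounds below are uniform over this conditioning.

\paragraph{The analyst}
A \emph{probe} is generated by drawing $\theta_j$ uniformly from $[0,1]$ and then $z_j\sim\Ber(\theta_j)^N$. We first describe a run of $M$ independent probes, during which the analyst maintains a growing set of \emph{exposed} indices. Let $F_j$ be this set before step $j$, with $F_1=\emptyset$.

The analyst keeps a score, initially zero, for every pair $(Y,x)$ with $x\in Y\subseteq[N]$ and $\abs Y\le n$. The set $Y$ serves as a guess for $X$. There are at most $N2^N=M^{O(1)}$ pairs. For each pair, define the following on $\{0,1\}^{Y\setminus\{x\}}$, where $d=\abs Y-1$ and $\abs\zeta$ is the number of ones in $\zeta$:
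\begin{itemize}[itemsep=1pt,topsep=3pt]
\item the measure $\mu(\zeta)=\int_0^1\theta(1-\theta)\,\theta^{\abs\zeta}(1-\theta)^{d-\abs\zeta}\,d\theta$;
\item the product law $\pi_j=\pi_j^{Y,x}$, in which coordinate $x'$ has mean $v$ if $x'<x$ and $x'\notin F_j$, and mean $u$ otherwise;
\item the weight $\omega_j(\zeta)$, equal to $\pi_j(\zeta)/\mu(\zeta)$ if this ratio is at most $W$, and to $0$ otherwise.
\end{itemize}
At step $j$, if $x\notin F_j$, the score of $(Y,x)$ changes by
\begin{equation}\label{eq:increment}
b_j\cdot\omega_j\big(z_j|_{Y\setminus\{x\}}\big)\cdot\big(z_j(x)-\theta_j\big).
\end{equation}
Once any score of $x$ reaches $L$ in absolute value, $x$ becomes exposed and all of its scores stop changing. Thus every score is always at most $L+W$ in absolute value.

In the actual attack, the analyst picks $j$ uniformly from $[M]$ and submits the first $j-1$ probes. The honest query is a vector drawn from $\Ber(u)^N$. The forged query is a vector with independent coordinates, of mean $u$ on $F_j$ and mean $v$ off $F_j$. Everything except the forged query can be drawn in advance, and the running time is $M^{O(1)}$. It suffices to analyze the run of $M$ probes, since its first $j-1$ steps determine $F_j$ and $f_j$.

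\paragraph{Only sample points are exposed}
Let $x\notin X$. The first two factors of \eqref{eq:increment} do not depend on $z_j(x)$. Given the past, $\theta_j$ and the other coordinates, the last factor has mean zero and variance $\theta_j(1-\theta_j)$. So each score of $x$ is a martingale whose increments are bounded by $W$ and have conditional variance at most
\[
\sum_\zeta\mu(\zeta)\,\omega_j(\zeta)^2\le W\sum_\zeta\pi_j(\zeta)=W .
\]
By Proposition \ref{prop:freedman}, it reaches $L$ in absolute value with probability at most
\[
2\exp\big(-L^2/(4MW)\big)=2\exp\big(-M^{\eps/4}/4\big).
\]
A union bound over the pairs shows that, with probability $1-o(1)$, all $F_j$ are contained in $X$. In that case $\abs{F_j}/N\le\rho/2$. Since $N\to\infty$, Hoeffding's inequality for the coordinates of the honest and forged vectors proves (i).

\paragraph{The cap on the weights loses little}
We claim that there is a constant $\gamma>0$ such that, for every pair and every possible exposed set,
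\begin{equation}\label{eq:cap}
\mathbb P_{\zeta\sim\pi_j}\big[\pi_j(\zeta)/\mu(\zeta)>W\big]\le M^{-\gamma}.
\end{equation}
If $d=0$, the ratio is $6$ and the claim is clear. Otherwise, let $w$ be the fraction of the $d$ coordinates that have mean $u$ under $\pi_j$, and let $\bar p=wu+(1-w)v$. Evaluating the beta integral, and using that a binomial probability is at most one, we get
\[
\mu(\zeta)=\frac1{(d+3)\binom{d+2}{\abs\zeta+1}}\ge\frac{\bar p^{\,\abs\zeta+1}(1-\bar p)^{d-\abs\zeta+1}}{n+2}.
\]
Therefore
\[
\ln\frac{\pi_j(\zeta)}{\mu(\zeta)}\le\ln\frac{n+2}{\bar p(1-\bar p)}+\ln\frac{\pi_j(\zeta)}{\bar p^{\,\abs\zeta}(1-\bar p)^{d-\abs\zeta}} .
\]
Since $\bar p$ lies between $u$ and $v$, the first term is $O(\ln\ln M)$. Under $\pi_j$, the second is a sum of $d=O(\ln M)$ independent variables, each bounded by a constant. Its mean is
\[
d\,\big(w\,\kl u{\bar p}+(1-w)\kl v{\bar p}\big)=d\,J_w(u,v)\le n\,C(u,v)\le(1-\eps)\ln M .
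\]
For the ratio to exceed $W$, this sum must exceed its mean by at least $(\eps/4)\ln M$. Hoeffding's inequality now gives \eqref{eq:cap}.

\paragraph{Detecting forgeries moves the scores}
Let $\Delta_j$ be the mean of $f_j$ under the law of the forged vector minus its mean under the law of the honest vector, both given the first $j-1$ probes. Statement (ii) is that $\frac1M\sum_j\mathbb E\,\Delta_j=o(1)$.

For $x\in X$ and $\zeta\in\{0,1\}^{X\setminus\{x\}}$, write $\partial_xf_j(\zeta)=f_j(\zeta,1)-f_j(\zeta,0)$, where the last argument is coordinate $x$. Pass from the honest law to the forged one by changing the means of the coordinates in $X\setminus F_j$ from $u$ to $v$, one at a time in increasing order. When $x$ is changed, the other coordinates have law $\pi_j^{X,x}$. Hence
\begin{equation}\label{eq:hybrid}
\Delta_j=(v-u)\sum_{x\in X\setminus F_j}\ \sum_\zeta\pi_j^{X,x}(\zeta)\,\partial_xf_j(\zeta).
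\end{equation}

Now consider the score of the pair $(X,x)$ for $x\in X\setminus F_j$. Given $\theta_j$ and the other coordinates $\zeta$, averaging $b_j\cdot(z_j(x)-\theta_j)$ over $z_j(x)$ gives $\theta_j(1-\theta_j)\,\partial_xf_j(\zeta)$. The mean of \eqref{eq:increment} given the past is therefore
\[
\sum_\zeta\mu(\zeta)\,\omega_j(\zeta)\,\partial_xf_j(\zeta).
\]
By \eqref{eq:cap} and $\abs{\partial_xf_j}\le1$, this is within $M^{-\gamma}$ of the inner sum in \eqref{eq:hybrid}. Exposed indices contribute neither to \eqref{eq:hybrid} nor to the changes in the scores. There are at most $n$ pairs of the form $(X,x)$, and each final score is at most $L+W$ in absolute value. Summing over $x$ and $j$ and taking expectations gives
\[
\Big|\frac1M\sum_{j=1}^M\mathbb E\,\Delta_j\Big|\le\frac{n(L+W)}M+nM^{-\gamma}=o(1).
\]
This proves (ii). \qed

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
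\paragraph{Upper bound for $B=0$}
Fix $c<E_\tau$. Given the empirical mean $\hat p$ on all $n$ samples, answer with the midpoint of the interval $\{p:\kl{\hat p}p\le c\}$. If $p<p'$ lie in this interval, then symmetry and convexity give $\kl\half{\half+\frac{p'-p}2}\le c$, as in Lemma \ref{lem:width}. So its length is at most $2\tau$. By Lemma \ref{lem:kl}, one of the $M$ intervals misses its mean with probability at most $M(n+1)e^{-cn}$. This is $o(1)$ for $n=\lceil\kappa\ln M\rceil$ with any $\kappa>1/c$.

\paragraph{Lower bound for $B=0$}
Fix $\tau'\in(\tau,\half)$ and $\eps>0$, and suppose $n\le(1-\eps)\ln M/E_{\tau'}+1$ with $n$ even. Use the encrypted queries of Appendix \ref{app:forge}, with $z_j\sim\Ber(\half+\sigma_j\tau')^N$ for independent uniform signs $\sigma_j$. Take $N$ so large that, with probability $1-o(1)$, we have $\sigma_j(\E{q_j}-\half)>\tau$ for all $j$. Accurate answers then determine all of the signs.

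Given the past, the mechanism's information about $\sigma_j$ consists of at most $n$ independent bits of mean $\half+\sigma_j\tau'$. Any test based on $n$ such bits errs with at least half the probability of a tie, which is
\[
\frac12\binom n{n/2}\Big(\frac14-\tau'^2\Big)^{n/2}\ge\frac{e^{-nE_{\tau'}}}{2(n+1)}\ge M^{-1+\eps-o(1)} .
\]
So all $M$ signs are recovered with probability $o(1)$. Let $\tau'\to\tau$ and $\eps\to0$.

\paragraph{Lower bound for $B\ge1$}
A mechanism with a fixed dataset is self-sustaining, with $\Gamma$ equal to its sample size and all prices zero. Lemma \ref{lem:forge} is uniform over mechanisms, so the proof of Theorem \ref{thm:lower} applies even though the mechanism depends on $M$. That proof uses a single adaptive rule, and we pad the sequence to length $M$ with constant queries.

\paragraph{Upper bound for $B=o(\ln^2M)$}
Given $\kappa>1/C_\tau$, choose $w,c,\delta$ satisfying \eqref{eq:params} and $c>1/\kappa$. Let $n=\kappa\ln M$, $\abs S=\lceil wn\rceil$ and $\abs T=\lceil(1-w)n\rceil$. On query $q$, let $\hat a$ be the midpoint of $K(\ee Sq)$ and let $y=\ee Tq+\xi$. Answer $\hat a$ if $\abs{\hat a-y}\le\tau-2\delta$, and answer $y$ otherwise.

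With probability at least $1-M(n+2)^2e^{-cn}=1-o(1)$, no non-adaptive query falls in the event of Lemma \ref{lem:kl}. For each such query, \eqref{eq:J} then shows that both $\ee Tq$ and $\E q$ belong to $K(\ee Sq)$. By Lemma \ref{lem:width}, both are within $\tau-3\delta$ of $\hat a$. So the answer is $\hat a$, and it is accurate.

The interaction thus agrees, with probability $1-o(1)$, with a modified one in which every non-adaptive query is answered by $\hat a$. Conditionally on $S$, the modified interaction accesses $T$ only through at most $B$ noisy means $y$. By Lemma \ref{lem:growing}, all of these are within $2\delta$ of their population means, except with probability $O(B^{1/4}n^{-1/2})=o(1)$. The answer to an adaptive query is always within $\tau-2\delta$ of its $y$, so these answers are accurate as well. \qed

\section{Relevant Results in Probability}
The proofs use the following standard inequalities.

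\begin{proposition}[Hoeffding \cite{Hoe}]
If $Z$ is a sum of $m$ independent variables, each taking values in an interval of length $R$, then $\Prob{Z-\mathbb EZ\ge t}\le\exp(-2t^2/(mR^2))$ for every $t>0$.
\end{proposition}

\begin{proposition}[Freedman \cite{Fre}]\label{prop:freedman}
Let $Z_0=0,Z_1,\dots,Z_M$ be a martingale whose increments are at most $W$ in absolute value and have conditional variances summing to at most $V$. Then for every $L>0$,
\[
\Prob{\max_{j\le M}\abs{Z_j}\ge L}\le2\exp\Big(-\frac{L^2}{2(V+WL)}\Big).
\]
\end{proposition}

\begin{proposition}[Le Cam's inequality]\label{prop:hellinger}
Two probability densities $P,Q$ with Hellinger affinity $\alpha=\int\sqrt{PQ}$ have total variation distance at most $\sqrt{1-\alpha^2}\le\sqrt{2(1-\alpha)}$.
\end{proposition}

\end{document}
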